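# A Short Proof of the Guarantees for Minimizing the Ratio of Monotone Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the minimization of $f/g$ for a monotone submodular function $f$ and a monotone function $g$. Qian *et al.* [2017] proved an approximation guarantee for the GreedRatio algorithm, and bounded the expected time in which the randomized algorithm PORM attains it. We give short, self-contained proofs of both results. The approximation factor comes from inserting the elements of an optimal set in random order. The running time comes from one inequality for one potential function on subsets, with no division of the run into phases. The resulting time bound is slightly stronger than the original. The same argument also recovers the F-measure example that separates the two algorithms.

## 1 Introduction

A ratio $f/g$ of set functions measures cost per unit of benefit, and F-measure maximization is a typical application. Bai *et al.* [2016] analyzed the GreedRatio algorithm for monotone submodular $f$ and $g$. Qian *et al.* [2017] dropped the submodularity of $g$. They bounded the approximation factor of GreedRatio by the curvature of $f$ and the submodularity ratio of $g$, and showed that their Pareto optimization algorithm PORM reaches the same factor. Later, Wang *et al.* [2019] allowed both functions to be non-submodular, and Perrault *et al.* [2021] gave a new analysis of the factor of Bai *et al.* We are not aware of an earlier simplification of the proofs of Qian *et al.*

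The original proof imports a curvature inequality [Iyer *et al.*, 2013] and the multiplicative drift theorem [Doerr *et al.*, 2012], which is itself derived from the additive drift theorem [He and Yao, 2004]. It splits a run of PORM into two phases, each with its own analysis of the archive and its own waiting time estimate.

In this paper, we build the goal of the run into the potential: a set has potential zero exactly when its ratio is good enough. PORM never loses its smallest potential, so all that remains is a deterministic inequality between a set and its neighbors. Without invoking any of the results above, we show the following.

- GreedRatio achieves the factor of Qian *et al.* (**Theorem 1**).
- PORM achieves this factor within a time bound that is never larger than theirs, and is smaller when the total curvature lies strictly between 0 and 1 (**Theorem 2**). The main simplification is here.
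- On their F-measure example, PORM finds the optimum within their time bound and GreedRatio misses it (**Theorem 3**).

Several ideas are borrowed. Comparing with the best singleton, and reaching it through the empty set, are due to Qian *et al.*, as is the backward search route in Theorem 3. Eq. (1) below is Lemma 3.1 of [Iyer *et al.*, 2013]; we replace their double summation by an average over random orders, in the manner of Shapley [1953]. The logarithmic rescaling comes from the proof of the multiplicative drift theorem. The telescoping sum in Lemma 2 is the standard proof of additive drift, as presented in [Lengler, 2018].

## 2 The Ratio Minimization Problem

Let $V$ be a set of $n$ elements. We write $f(v)$ for $f(\{v\})$, and $X+v$, $X-v$ and $X\triangle v$ for the sets obtained from $X$ by adding, deleting and flipping $v$. Let $f(v\mid X)=f(X+v)-f(X)$ and $a^+=\max\{a,0\}$. Logarithms are natural.

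A function $f$ is *monotone* if $f(v\mid X)\ge 0$ for all $v$ and $X$. It is *submodular* if $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y\subseteq V-v$. For submodular $f$ with $f(\emptyset)=0$, inserting elements one at a time shows that $f(X)\le\sum_{v\in X}f(v)$.

**Definition 1 (The Problem [Qian *et al.*, 2017]).** *Let $f$ be monotone submodular and $g\not\equiv 0$ be monotone, with $f(\emptyset)=g(\emptyset)=0$ and $f(v)>0$ for all $v$. The goal is to minimize $r(X)=f(X)/g(X)$, where $r(X)=\infty$ if $g(X)=0$.*

We fix any optimal set $X^*$, and write $k=|X^*|$ and $OPT=r(X^*)$.

**Definition 2 (Submodularity Ratio [Das and Kempe, 2011]).**
$$\gamma=\gamma_{\emptyset,k}(g)=\min_{|S|\le k,\ g(S)>0}\frac{\sum_{v\in S}g(v)}{g(S)}.$$

**Definition 3 (Curvature [Conforti and Cornuéjols, 1984; Iyer *et al.*, 2013]).** *The total curvature $\kappa=\kappa_f$ and the average curvature $\hat\kappa=\hat\kappa_f(X^*)$ are given by*
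$$1-\kappa=\min_{v\in V}\frac{f(v\mid V-v)}{f(v)},\qquad 1-\hat\kappa=\frac{\sum_{v\in X^*}f(v\mid X^*-v)}{\sum_{v\in X^*}f(v)}.$$

Both curvatures lie in $[0,1]$. The approximation factor of Qian *et al.* is
$$\alpha=\frac{k}{1+(k-1)(1-\hat\kappa)}\cdot\frac1\gamma .$$
We assume $\gamma>0$, since the guarantee is vacuous otherwise.

## 3 The GreedRatio Method

GreedRatio starts from $X=\emptyset$. As long as some element has $g(v\mid X)>0$, it adds such an element with the least value of $f(v\mid X)/g(v\mid X)$. It returns the visited set of least ratio.

Its first step selects a best singleton $v^*\in\arg\min_{v\in V}r(v)$, so it suffices to bound $r(v^*)$. The idea is to compare both $f(X^*)$ and $g(X^*)$ with the average singleton cost in $X^*$.

**Lemma 1.** $r(v^*)\le\alpha\cdot OPT$.

*Proof.* Let $m=\frac1k\sum_{v\in X^*}f(v)$. Insert the elements of $X^*$ in uniformly random order, so that the element $u$ inserted at any given step is uniform on $X^*$. The first step raises $f$ by $m$ in expectation. By submodularity, each later step raises $f$ by at least $f(u\mid X^*-u)$, whose expectation is $(1-\hat\kappa)m$. Hence
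$$f(X^*)\ge\big(1+(k-1)(1-\hat\kappa)\big)\,m. \tag{1}$$
Since $g(v)\le f(v)/r(v^*)$ for every $v$, we also have
$$0<\gamma\, g(X^*)\le\sum_{v\in X^*}g(v)\le \frac{km}{r(v^*)}. \tag{2}$$
Dividing Eq. (1) by Eq. (2) gives the claim. $\square$

The output of GreedRatio is at least as good as $\{v^*\}$, so we obtain Theorem 1 of [Qian *et al.*, 2017].

**Theorem 1.** *For the problem in Definition 1, GreedRatio returns a set $X$ with $r(X)\le\alpha\cdot OPT$.*

## 4 The PORM Method

A set $X$ *weakly dominates* $Y$ if $f(X)\le f(Y)$ and $g(X)\ge g(Y)$. It *dominates* $Y$ if, in addition, one of these inequalities is strict. PORM [Qian *et al.*, 2017] keeps an archive $P$, which initially holds one uniformly random set $X_{\rm init}$. An iteration has three steps.

1. Choose a member of $P$ uniformly. Obtain $Y$ from it by flipping each element of $V$ independently with probability $1/n$.
2. If a member of $P$ dominates $Y$, end the iteration. Otherwise, remove the members that $Y$ weakly dominates, and insert $Y$.
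3. Among the members of size $|Y|$, retain only one minimizer of each of $f$, $-g$ and $r$.

When stopped, PORM returns the member of least ratio. Let $N=en(3n-1)$. We need two properties of the algorithm, both valid for arbitrary non-negative $f$ and $g$.

**(A)** *The new archive contains a minimizer over $P\cup\{Y\}$ of each of $f$, $-g$ and $r$.* A set discarded in step 2 is weakly dominated by a set that survives this step, and the survivor is no worse in all three quantities. Step 3 retains minimizers by design.

**(B)** *For any $X\in P$ and $v\in V$, the probability that $Y=X\triangle v$ is at least $1/N$.* The archive has at most three sets of each size, and at most one of each of the sizes $0$ and $n$. Thus $|P|\le 3n-1$. The probability of flipping $v$ alone is $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$.

## 5 Approximation Guarantee of PORM

Let $T$ be the number of iterations until the archive first holds a set of the required ratio. By (A), it holds such a set from then on. Expectations are conditional on $X_{\rm init}$. Write $f_{\rm init}=f(X_{\rm init})$ and $f_{\min}=\min_{v\in V}f(v)$.

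**Theorem 2.** *For the problem in Definition 1 with $\kappa<1$, PORM finds a set $X$ with $r(X)\le\alpha\cdot OPT$ in*
$$\mathbb E[T]\le en(3n-1)\left(2+\frac1{1-\kappa}\log\frac{f_{\rm init}}{f_{\min}}\right)$$
*iterations if $X_{\rm init}\ne\emptyset$, and in $\mathbb E[T]\le en(3n-1)$ iterations if $X_{\rm init}=\emptyset$.*

The bound in Theorem 2 of [Qian *et al.*, 2017] is $N\big(1+\frac1{1-\kappa}(1+\log\frac{f_{\rm init}}{f_{\min}})\big)$. It exceeds ours by $N\kappa/(1-\kappa)$ and is infinite for $\kappa=1$, so their theorem follows in full.

The proof idea is to find a potential for which the decreases offered by the single flips of a set always add up to at least 1. Each unit of potential then costs at most $N$ iterations on average.

**Lemma 2.** *Call a set good if its ratio is at most a given threshold, and bad otherwise. Let $\varphi$ vanish on good sets, and on bad sets be a positive non-decreasing function of $f$ alone (or of $-g$ alone). If every bad set $X$ satisfies*
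$$\sum_{v\in V}\big(\varphi(X)-\varphi(X\triangle v)\big)^+\ge1, \tag{3}$$
*then PORM finds a good set with $\mathbb E[T]\le N\varphi(X_{\rm init})$.*

*Proof.* Let $\Phi_t$ be the least value of $\varphi$ in the archive after $t$ iterations. In any family of sets, $\varphi$ is minimized by every minimizer of $r$ if the family has a good set, and by every minimizer of $f$ (or $-g$) otherwise. So (A) gives $\Phi_{t+1}=\min\{\Phi_t,\varphi(Y)\}$.

While $T>t$, a member attaining $\Phi_t$ is bad. Applying (B) and Eq. (3) to it shows that the expected decrease of $\Phi_t$, given the past, is at least $1/N$. Therefore
$$\mathbb E[T]=\sum_{t\ge0}\Pr[T>t]\le N\sum_{t\ge0}\mathbb E[\Phi_t-\Phi_{t+1}]\le N\Phi_0.\qquad\square$$

**Proof of Theorem 2.** Take the threshold $\alpha\cdot OPT$, and let
$$\varphi(X)=\begin{cases}0&\text{if $X$ is good},\\ 1&\text{if }X=\emptyset,\\ 2+\dfrac1{1-\kappa}\log\dfrac{f(X)}{f_{\min}}&\text{otherwise.}\end{cases}$$
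Nonempty sets have $f(X)\ge f_{\min}>0$, so $\varphi$ has the form required by Lemma 2. It remains to check Eq. (3) for a bad set $X$.

If $|X|\le1$, one flip lowers $\varphi$ by at least 1. Indeed, a singleton can move to $\emptyset$, and $\emptyset$ can move to $\{v^*\}$, which is good by Lemma 1.

If $|X|\ge2$, then for every $v\in X$, whether $X-v$ is good or bad,
$$\varphi(X)-\varphi(X-v)\ \ge\ \frac1{1-\kappa}\log\frac{f(X)}{f(X-v)}\ \ge\ \frac{f(v\mid X-v)}{(1-\kappa)f(X)}\ \ge\ \frac{f(v)}{f(X)}.$$
The second inequality is $\log z\ge1-1/z$. The third is $f(v\mid X-v)\ge f(v\mid V-v)\ge(1-\kappa)f(v)$. The right-hand sides add up to at least 1, because $\sum_{v\in X}f(v)\ge f(X)$. $\square$

This completes the proof of the general guarantees. We next apply Lemma 2 to the example with which Qian *et al.* separate the two algorithms.

In F-measure maximization, each object $v$ covers a set $\Gamma(v)$ of words, $\Gamma(X)=\bigcup_{v\in X}\Gamma(v)$, and $O$ is a set of target words. Both algorithms are run on $f(X)=|O|+|\Gamma(X)|$ and $g(X)=|\Gamma(X)\cap O|$, and the F-measure of $X$ is $2/r(X)$. Here $f(\emptyset)>0$, which Lemma 2 allows.

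**Definition 4 (The F-measure Example [Qian *et al.*, 2017]).** *Let $V=\{v_1,\dots,v_n\}$ with $n\ge3$. The set $O$ consists of $n-1$ disjoint blocks of $n^2-1$ words. For $i<n$, the object $v_i$ covers the $i$-th block, and $v_n$ covers $n+2$ words of every block. In addition, each object covers one word outside $O$ that no other object covers.*

**Theorem 3.** *In this example, the unique optimum is $V-v_n$. GreedRatio does not find it, whereas PORM finds it with $\mathbb E[T]\le en(3n-1)(2+2\log n)$.*

*Proof.* Let $h(X)=|O|-g(X)$ count the uncovered target words. It vanishes on $V$ and $V-v_n$. Every other set omits some $v_i$ with $i<n$, and so has $h(X)\ge(n^2-1)-(n+2)\ge n$. Since $|\Gamma(X)|=g(X)+|X|$, nonempty sets satisfy
$$r(X)=2+\frac{h(X)+|X|}{g(X)}.$$
The numerator is $n-1$ at $V-v_n$ and at least $n$ elsewhere, and $V-v_n$ maximizes the denominator. Hence it is the unique optimum.

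The first step of GreedRatio minimizes $f(v\mid\emptyset)/g(v)=1+1/g(v)$. As $g(v_n)=(n-1)(n+2)>n^2-1$, this step selects $v_n$, which then belongs to the output.

For PORM, take the optimal ratio as the threshold. Let $\varphi(V-v_n)=0$, $\varphi(V)=1$, and $\varphi(X)=2+\log(h(X)/n)$ for all other sets. On bad sets, this is a positive non-decreasing function of $-g$.

At $V$, deleting $v_n$ gives Eq. (3). Now let $h(X)>0$. If some addition makes $h$ zero, it lowers $\varphi$ by at least 1. Otherwise,
$$\sum_{v\notin X}\big(\varphi(X)-\varphi(X+v)\big)=\sum_{v\notin X}\log\frac{h(X)}{h(X+v)}\ge\sum_{v\notin X}\frac{g(v\mid X)}{h(X)}\ge1,$$
since each uncovered target word is covered by some $v\notin X$. Finally, $|O|<n^3$ gives $\varphi\le2+2\log n$, and Lemma 2 yields the bound. $\square$

## 6 Conclusion

We have reproved the three theorems of Qian *et al.* [2017] from the definitions. A random insertion order gives the approximation factor. A potential that vanishes on good sets reduces each running time bound to the local inequality in Eq. (3). This removes the separate phases of the original analysis and slightly improves the general time bound of PORM.
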